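# Finite Memory Does Not Achieve the Feedback Capacity of the $(3,\infty)$-RLL Input-Constrained Binary Erasure Channel at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the binary erasure channel (BEC) with noiseless feedback, when its inputs obey the $(d,\infty)$-runlength limited (RLL) constraint. Rameshwar and Kashyap (2022) asked whether input distributions of finite memory always achieve the feedback capacity of an input-constrained memoryless channel. We show that they do not. For $d=3$ and every sufficiently small positive erasure probability, no input process generated by a finite-state machine achieves the feedback capacity, even if the machine is randomized and its state is hidden from the decoder. In the same range, we determine the feedback capacity exactly, as a maximum over an infinite array of parameters, and achieve it with a zero-error, variable-length labelling scheme. For every $d\ge3$ and all sufficiently small positive erasure probabilities, we also show that no input on a finite $Q$-graph is optimal and that no $Q$-graph upper bound of Sabag et al. (2017) is tight. In particular, the capacity formula stated by Rameshwar and Kashyap is strictly too large in this range.

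## I. Introduction

Recording systems avoid error-prone patterns by restricting the sequences that may be written [1]. A basic restriction is the $(d,\infty)$-RLL constraint, under which every $1$ is followed by at least $d$ $0$s. This paper concerns the transmission of such sequences over a BEC with erasure probability $\epsilon$, when the encoder sees all past outputs.

Several feedback problems of this kind have been solved. Sabag, Permuter and Kashyap treated $d=1$, first for the BEC [2] and then for binary-output channels [3]. Peled, Sabag and Permuter [4] treated the $(0,k)$-RLL constrained BEC, and Rameshwar and Kashyap [5] treated $d=2$ for $\epsilon\le1-1/(2\log_2(3/2))$. In each solution, the optimal output law is described by a finite output-driven graph, called a $Q$-graph. According to the survey [6], this is so whenever the Bellman equation for feedback capacity has been solved explicitly. Sabag, Permuter and Pfister [7] attached an upper bound to each $Q$-graph, and noted that a capacity formula would follow if some finite graph were always optimal.

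Rameshwar and Kashyap [8] proposed a coding scheme on a graph with $2d+1$ nodes, and stated that for all $d$ and $\epsilon$ the feedback capacity equals
$$
R_d(\epsilon):=\max_{\delta_i\ge0,\ \sum_i\delta_i\le1}\ \frac{\bar\epsilon\sum_{i=0}^d\epsilon^ih(\delta_i)}{\sum_{i=0}^d\epsilon^i(1+d\bar\epsilon\delta_i)}, \tag{1}
$$
where $\bar\epsilon=1-\epsilon$ and $h$ is the binary entropy function. They closed by asking whether finite memory suffices for every input-constrained discrete memoryless channel (DMC).

In this work, we answer that question negatively, using the channel of [8] itself. For $d=3$ and small $\epsilon>0$, we find the feedback capacity and an optimal scheme, which runs on an infinite ladder of four-cycles. We prove that the optimal output process is not hidden Markov, and deduce that every finite-state input is suboptimal. For all $d\ge3$ and small $\epsilon>0$, we rule out $Q$-graph inputs and tight $Q$-graph bounds. It follows that (1), although a valid upper bound, is not the capacity there.

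The cause is as follows. After two erasures, two large groups of candidate messages are barred from sending a $1$. When $d\ge3$, too few messages remain, and the encoder must ration them. If the output word $??0^{d-2}$ repeats, each ration is the image of the previous one under an injective contraction. The rations therefore converge without becoming constant. For $d=3$ and $\epsilon\to0$, they are $0.2755,\ 0.2550,\ 0.2710,\ 0.2585,\ldots$

This does not by itself exclude hidden states, since a finite hidden Markov model can have infinitely many predictive distributions. We exclude them by showing that they would give a nonconstant polynomial solution of the optimality equations, and that no such solution exists.

Our starting point is the dynamic program of [9], [2]. Our scheme adapts the labelling schemes of [2], [4], [8], and each rung of our ladder is a copy of the erasure cycle in [8]. Earlier negative results include the non-computability theorem of [10] for general finite-state channels and the undecidability result reported in [11] for unifilar ones. These concern whole classes of channels, and do not decide the question for an input-constrained DMC.

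Section II contains preliminaries and Section III states the results. Section IV treats $Q$-graphs for all $d\ge3$. Section V gives the capacity and the coding scheme for $d=3$, and Section VI treats general finite-state inputs. Section VII concludes.

## II. Notation and Preliminaries

### A. Notation

Logarithms are natural. We write $[d]=\{1,\ldots,d\}$ and $y^n=(y_1,\ldots,y_n)$. The unit vectors of $\mathbb R^{d+1}$ are $e_0,\ldots,e_d$. For $z\in[0,\infty)^{d+1}$, we put $|z|=\sum_jz_j$ and $z_{<j}=z_0+\cdots+z_{j-1}$. The *Lipschitz norm* of a function is its supremum norm plus its Lipschitz constant. Constants in $O(\cdot)$ may depend on $d$.

### B. Problem Definition

The output $Y_t\in\mathscr Y=\{0,?,1\}$ equals the input $X_t\in\{0,1\}$ with probability $\bar\epsilon$ and is erased otherwise, independently of the past. The state $S_t\in\{0,\ldots,d\}$ is the number of $0$s sent since the last $1$, capped at $d$, with $S_0=d$. A $1$ may be sent only from state $d$. The encoder chooses $X_t$ from the message and $Y^{t-1}$. The feedback capacity $C=C^{\rm fb}_{(d,\infty)}(\epsilon)$ is the supremum of the rates achievable with vanishing error probability.

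An *input process* is a family of distributions $P(x_t|x^{t-1},y^{t-1})$ that obeys the constraint. It is known ([9]; see also [7, Theorem 1 and Section IV-B]) that
$$
C=\lim_{n\to\infty}\ \sup\ \frac1n\sum_{t=1}^nI(X_t;Y_t|Y^{t-1}), \tag{2}
$$
where the supremum is over input processes. The *rate* of a fixed input process is the upper limit of the average in (2).

### C. $Q$-graphs and Finite-State Inputs

**Definition II.1.** An input process is *finite-state* if there is a process $U_t$ on a finite set, with any initial law, such that $X_t$ is drawn from a fixed kernel $P(x|U_{t-1})$ and $U_t$ from a fixed kernel $P(u|U_{t-1},X_t,Y_t)$.

This includes all inputs of the form $P(x_t|x_{t-m}^{t-1},y_{t-m}^{t-1})$, as well as the following class.

**Definition II.2** ([7])**.** A *$Q$-graph* is a finite irreducible directed graph on a set $\mathscr Q$, given by a map $\Phi:\mathscr Q\times\mathscr Y\to\mathscr Q$. Put $Q_t=\Phi(Q_{t-1},Y_t)$, starting from a fixed node. A *$Q$-graph input* draws $X_t$ from a fixed kernel $P(x|S_{t-1},Q_{t-1})$.

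The $(S,Q)$-graph records the possible transitions of $(S_t,Q_t)$. Let $\Omega$ be the set of kernels $P(x|s,q)$ under which this pair has a single closed communicating class. When $\Omega\ne\emptyset$, put
$$
\overline C(\mathscr Q):=\sup_{\Omega}I(X;Y|Q),
$$
computed under the stationary law. By [7, Theorem 2], $C\le\overline C(\mathscr Q)$ if the closed class of the $(S,Q)$-graph is aperiodic.

### D. The Bellman Equation

The *belief* after $y^t$ is the probability vector $z$ with $z_j=P(S_t=d-j\mid y^t)$. Thus $z_j$ is the mass that must send $j$ more $0$s. The *action* is $a=P(X_{t+1}=1\mid y^t)$, which can be any number in $[0,z_0]$. It earns $\bar\epsilon h(a)$ in (2). After the output $y$, the new belief is proportional to $T_y(z,a)$, where
$$
\begin{aligned}
T_?(z,a)&=(z_0-a+z_1,\,z_2,\ldots,z_d,\,a),\\
T_0(z,a)&=(z_0-a+z_1,\,z_2,\ldots,z_d,\,0),\qquad T_1(z,a)=ae_d .
\end{aligned}
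$$
When we apply these maps without rescaling to total mass one, we call the actions *unnormalized*.

**Lemma II.1.** *For $\epsilon\in[0,1)$, there is a continuous function $V$ on $[0,\infty)^{d+1}$, homogeneous of degree one, such that:*

1. *$V(e_0)=0$ and $-d|z|\le V(z)\le0$;*
2. *$V(z)$ is concave, and $V(z)+\sum_jz_j\log z_j$ is convex;*
3. *with $T_y=T_y(z,a)$,*
$$
V(z)=\max_{0\le a\le z_0}\Big\{\bar\epsilon|z|h\big(\tfrac a{|z|}\big)-C|z|+\bar\epsilon V(T_0)+\bar\epsilon V(T_1)+\epsilon V(T_?)\Big\}. \tag{3}
$$

The proof is in Appendix A. We record three consequences.

First, $V(e_j)=-jC$. The maximizer $\delta(z)$ in (3) is unique, by strict concavity, and is therefore continuous. The objective depends on $z_0,z_1$ only through their sum, so
$$
\delta(z)=\min\{z_0,\ \delta(z_0+z_1,0,z_2,\ldots,z_d)\}. \tag{4}
$$

Second, let $Z_t$ and $A_t$ be the beliefs and actions of any input process. Since $h''\le-4$, telescoping (3) gives
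$$
\sum_{t=1}^nI(X_t;Y_t|Y^{t-1})\le nC+d-2\bar\epsilon\sum_{t=1}^n\mathbb E\big(A_t-\delta(Z_{t-1})\big)^2. \tag{5}
$$
The process that starts at $e_0$ and always takes the action $\delta(z)$ has rate $C$. We call it the *optimal process*. Its output law is $P^*$, and $\mathscr Z^*$ is the set of beliefs that it reaches with positive probability.

Third, fix some coordinates of $z$ at zero and let the others range over $[c,1]$, where $c>0$. In these other coordinates, $V$ has a bounded Lipschitz gradient, uniformly in $\epsilon$. Indeed, property 2 places its distributional Hessian between $-\operatorname{diag}(1/z_j)$ and $0$, and property 1 together with concavity bounds the gradient.

## III. Main Results

**Theorem III.1.** *Let $d=3$. For all sufficiently small $\epsilon>0$, every finite-state input has rate strictly less than $C^{\rm fb}_{(3,\infty)}(\epsilon)$.*

The capacity can nevertheless be found exactly. A *ladder* is an array $\vec\delta=(\delta_{n,i})_{n\ge0,\,0\le i\le3}$ with entries in $[0,1]$ such that
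$$
\sum_{i=0}^3\delta_{n,i}=1,\qquad \delta_{n+1,0}(1-\delta_{n,2})=\delta_{n,3}\qquad(n\ge0). \tag{6}
$$
Put $\theta=\epsilon^2/(1+\epsilon+\epsilon^2+\epsilon^3)$ and $M_n=\prod_{k<n}(1-\delta_{k,2})$, and define
$$
R(\vec\delta):=\frac{\bar\epsilon\sum_{n\ge0}\theta^nM_n\sum_{i=0}^3\epsilon^ih(\delta_{n,i})}{\sum_{n\ge0}\theta^nM_n\sum_{i=0}^3\epsilon^i(1+3\bar\epsilon\delta_{n,i})}. \tag{7}
$$

**Theorem III.2.** *For all sufficiently small $\epsilon>0$,*
$$
C^{\rm fb}_{(3,\infty)}(\epsilon)=\max_{\text{ladders }\vec\delta}R(\vec\delta).
$$
*Every smaller rate is achieved by the zero-error, variable-length scheme of Section V.*

**Theorem III.3.** *For every $d\ge3$, there is an $\epsilon_d>0$ such that for $0<\epsilon<\epsilon_d$:*

1. *every $Q$-graph input has rate strictly less than $C^{\rm fb}_{(d,\infty)}(\epsilon)$;*
2. *every $Q$-graph with $\Omega\ne\emptyset$ has $\overline C(\mathscr Q)>C^{\rm fb}_{(d,\infty)}(\epsilon)$.*

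*Remark.* The condition $d\ge3$ is sharp. For $d=1,2$ and small $\epsilon$, optimal $Q$-graph inputs are given in [7], [5].

**Corollary III.1.** *For $d\ge3$ and $0<\epsilon<\epsilon_d$, we have $C^{\rm fb}_{(d,\infty)}(\epsilon)<R_d(\epsilon)$.*

*Proof.* The proof of [8, Lemma IV.3] shows that $\overline C(\mathscr Q)\le R_d(\epsilon)$ for the graph used there. Apply part 2 of Theorem III.3. ∎

*Remark.* The corollary contradicts the achievability part of [8, Theorem III.1]. The scheme there returns to the action $\delta_0$ after each informative $0$, whatever erasures preceded it. For $d=3$, the mass that may send a $1$ after $??0$ is $(1-\delta_0-\delta_1-\delta_2)/(1-\delta_2)$. The condition $\sum_i\delta_i\le1$ does not ensure that this is at least $\delta_0$.

## IV. Suboptimality of Finite $Q$-graphs

### A. Consequences of Finite Memory

The first lemma reduces Theorems III.1 and III.3 to statements about the optimal process.

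**Lemma IV.1.** *Let $0<\epsilon<1$.*

*(a) If a finite-state input has rate $C$, then there are a row vector $v$ and finite square matrices $B_0,B_?,B_1$ with $P^*(y^n)=vB_{y_1}\cdots B_{y_n}\mathbf 1$ for all $y^n$.*

*(b) If a $Q$-graph input has rate $C$, then $\delta(z)/z_0$ takes finitely many values on $\{z\in\mathscr Z^*:z_0>0\}$.*

*(c) If $\delta$ takes infinitely many values on $\mathscr Z^*$, then $\overline C(\mathscr Q)>C$ whenever $\Omega\neq\emptyset$.*

*Proof.* Under any input process, the belief is $e_0$ after $d$ consecutive output $0$s, and also $d$ steps after an output $1$. So it visits $e_0$ during any $2d$ unerased channel uses, and the expected number of visits grows linearly with time.

Suppose an input has rate $C$. The sum of squares in (5) is then $o(n)$ along a subsequence. Hence, for each $L$, there is an output history of positive probability and with belief $e_0$, after which the next $L$ squares have conditional expected sum at most $1/L$.

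Continue this history by a word $w$ with $P^*(w)>0$, and let $L\to\infty$. The conditional probability of $w$, the belief after $w$, and the action after $w$ all converge to their values in the optimal process. This follows by induction on the length of $w$. The earlier actions determine the probability and the belief continuously. Since the probability stays bounded below, the square at $w$ tends to zero, and the continuity of $\delta$ gives convergence of the action. Words with $P^*(w)=0$ consequently have vanishing probability.

For (a), put $B_y(u,u')=\sum_xP(x|u)P(y|x)P(u'|u,x,y)$. The conditional probability of $y^n$ is $v_LB_{y_1}\cdots B_{y_n}\mathbf 1$, where $v_L$ is the posterior law of $U$ after the chosen history. Take $v$ to be a limit point of the $v_L$.

For (b), the ratio of the action to $z_0$ always lies in the finite set $\{P(1|d,q):q\in\mathscr Q\}$. So does its limit.

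For (c), the assumption $\Omega\ne\emptyset$ implies that the $(S,Q)$-graph has only one closed class. Start the optimal process at a node $(d,q)$ of that class, sending a $1$ from state $d$ with probability $\delta(z)/z_0$. Then $(Z_t,S_t,Q_t)$ is a countable Markov chain that enters the finite set $\{e_0\}\times\{d\}\times\mathscr Q$ in bounded expected time. It therefore has a positive recurrent class meeting that set. Under the stationary law of this class, every $z\in\mathscr Z^*$ has positive probability, and $P(X=1|Z,Q)=\delta(Z)$.

Let $P(x|s,q)$ be the conditional law on the support of $(S,Q)$, and let it be uniform on the allowed inputs elsewhere. The support is closed, communicating, and accessible from every node. So this kernel lies in $\Omega$, and its stationary law is the marginal law of $(S,Q)$. Since $\delta(Z)$ is not a function of $Q$, strict concavity gives
$$
I(X;Y|Q)=\bar\epsilon\,\mathbb E\,h\big(\mathbb E[\delta(Z)|Q]\big)>\bar\epsilon\,\mathbb E\,h(\delta(Z))=C,
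$$
where the last equality is the stationary average of (3). ∎

### B. Optimal Actions at Low Noise

The *plan* at a belief $z$ is the vector $r=(r_1,\ldots,r_d)$, where $r_j$ is the unnormalized optimal action after the outputs $0^{j-1}$. Put $m_j=1-r_1-\cdots-r_j$, with $m_0=1$. After $0^d$, the unnormalized belief is $m_de_0$, whose value is zero. Unrolling (3) shows that the plan is the unique maximizer, subject to $r\ge0$ and
$$
r_1+\cdots+r_j\le z_{<j}\qquad(j\in[d]), \tag{8}
$$
of the function
$$
\Psi_\epsilon(z,r)=\sum_{j=1}^d\bar\epsilon^{\,j-1}\Big[\bar\epsilon m_{j-1}h\big(\tfrac{r_j}{m_{j-1}}\big)-Cm_{j-1}-\bar\epsilon dCr_j+\epsilon V(z^{(j)})\Big],
$$
and that the maximum is $V(z)$. Here
$$
z^{(j)}=(z_{<j+1}-r_1-\cdots-r_j,\ z_{j+1},\ldots,z_d,\ 0,\ldots,0,\ r_j).
$$

Let $\rho>1$ solve $\rho^{d+1}=\rho^d+1$, and put
$$
p=\rho^{-d-1}=1-\rho^{-1},\qquad \sigma_j=\sum_{i=0}^{j-1}\rho^{-i}=\frac{1-\rho^{-j}}p .
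$$
The *levels* of $r$ are $\lambda_j=r_j\rho^{j+d}$ for $j\in[d]$, and $\lambda_{d+1}=m_d\rho^d$.

**Lemma IV.2.** *As $\epsilon\to0$, we have $C=\log\rho+O(\epsilon)$, and the plan converges to the noiseless plan uniformly in $z$. If $z_0>0$, the noiseless plan is the unique feasible $r$ whose levels are positive and nondecreasing, with $\lambda_j=\lambda_{j+1}$ whenever constraint $j$ in (8) is slack. Consequently, uniformly in $z$,*
$$
\delta(z)\longrightarrow\min\{p,\ z_{<1}/\sigma_1,\ldots,z_{<d}/\sigma_d\}. \tag{9}
$$

*Proof.* The entropy terms telescope, giving
$$
\Psi_\epsilon=-\sum_jr_j\log\big(r_je^{(j+d)C}\big)-m_d\log\big(m_de^{dC}\big)+O(\epsilon).
$$
Maximizing at $z=e_0$ yields $\log\big(\sum_je^{-(j+d)C}+e^{-dC}\big)=O(\epsilon)$. Since $\sum_j\rho^{-j-d}+\rho^{-d}=1$, we obtain $C=\log\rho+O(\epsilon)$. Thus $\Psi_\epsilon=\Psi_0+O(\epsilon)$ uniformly, where
$$
\Psi_0=-\sum_jr_j\log\lambda_j-m_d\log\lambda_{d+1}.
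$$
This function is strongly concave in $r$, so the plans converge uniformly.

When $z_0>0$, the infinite slope of $-x\log x$ at zero makes all levels positive. The stated conditions are then the Karush–Kuhn–Tucker conditions, with multiplier $\log(\lambda_{j+1}/\lambda_j)$ for constraint $j$.

Finally, $\lambda_j\ge\lambda_1$ gives $r_1\sigma_j\le z_{<j}$ and $r_1\le p$. Equality holds at the first tight constraint, or in $r_1\le p$ if there is none. This proves (9), the case $z_0=0$ being trivial. ∎

### C. The Output Sequence $(??0^{d-2})^n$

From now on $d\ge3$, so that $\rho^2<2$ and $p<0.28$. Put $f_c=(\rho^2-1)p<p$ and $\kappa=\rho^{2-d}/\sigma_{d-1}$, and define
$$
\psi_0(f)=\frac{\kappa(1-f-p)}{\kappa(1-f-p)+f+p}.
$$
Since $f_c+p=\rho^{1-d}$, we have $\psi_0(f_c)=p$. Moreover,
$$
\psi_0'(f)=-\frac{\psi_0(f)(1-\psi_0(f))}{(f+p)(1-f-p)}\in(-1,0)\qquad(f_c\le f<1-2p),
$$
because $\psi_0(f)\le p<f+p<1-p$ there. Hence $f_c<\psi_0(p)<p$.

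Fix $\eta\in(0,10^{-4}]$ so small that $J:=[\psi_0(p)-\eta,\ p+\eta]$ lies in $(f_c,\min\{\rho p,1-2p\})$. Then $\psi_0(J)$ is a compact subset of $(\psi_0(p)-\eta,\,p)$.

Consider the beliefs
$$
z'(f)=(1-f)e_0+fe_d,\qquad z''(f,a)=(1-f-a)e_0+fe_{d-1}+ae_d .
$$
Let $\alpha(f)=\delta(z'(f))$, and let $\gamma(f)$ be entry $d-1$ of the plan at $z''(f,\alpha(f))$.

**Lemma IV.3.** *For small $\epsilon$ and $f\in J$, constraint $d-1$ is tight for the plan at $z''(f,\alpha(f))$. The functions $\alpha(f)-p$ and $\gamma(f)-\kappa(1-f-p)$ have Lipschitz norm $O(\epsilon)$ on $J$.*

*Proof.* We first identify the noiseless plans using Lemma IV.2. At $z'(f)$, the plan is $r_j=p\rho^{1-j}$. All constraints are slack, since $f<\rho p=\rho^{-d}$.

At $z''(f,a)$, let $a$ range over a small fixed interval around $p$, and put $s=f+a>\rho^{1-d}$. The plan is
$$
r_j=(1-s)\rho^{1-j}/\sigma_{d-1}\quad(j<d),\qquad r_d=ps .
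$$
Indeed, its levels are
$$
\lambda_1=\cdots=\lambda_{d-1}=\frac{1-s}{1-\rho^{1-d}}<1<s\rho^{d-1}=\lambda_d=\lambda_{d+1}, \tag{10}
$$
and only constraint $d-1$ is tight. Slackness of constraint $d$ amounts to $f>(\rho-1)a$, which follows from $f>f_c$.

Near these plans, each coordinate of each $z^{(j)}$ is either identically zero or bounded below. For the first coordinate, note that it is at least $r_{j+1}$ at the plan, or equals $m_d$ when $j=d$. By the regularity of $V$ noted in Section II-D, $\nabla_r(\Psi_\epsilon-\Psi_0)$ has Lipschitz norm $O(\epsilon)$ there, jointly in $(z,r)$.

If constraint $j$ is slack, we may move mass in either direction between $r_j$ and $r_{j+1}$, or between $r_d$ and $m_d$ when $j=d$. Optimality then gives
$$
\log(\lambda_{j+1}/\lambda_j)=E_j(z,r), \tag{11}
$$
where $E_j$ has Lipschitz norm $O(\epsilon)$. By uniform convergence, slack constraints stay slack for small $\epsilon$. The tight constraint stays tight, since (11) for $j=d-1$ would contradict the gap in (10).

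The level ratios in (11), the tight constraint if present, and the total mass determine $r$. Thus $r=\Gamma(z,E(z,r))$, where $\Gamma$ is smooth and independent of $\epsilon$, and $\Gamma(z,0)$ is the noiseless plan. Comparing two beliefs in the same family gives
$$
\|\Delta r\|\le O(1)\|\Delta z\|+O(\epsilon)\|\Delta r\|,
$$
so $r(z)$ is uniformly Lipschitz. Hence $E(z,r(z))$ has Lipschitz norm $O(\epsilon)$, and so does $r(z)-\Gamma(z,0)$. Apply this first to $z'(f)$ and then to $z''(f,\alpha(f))$. ∎

Define
$$
(\psi(f),u(f),v(f))=\frac{(\gamma(f),\,f,\,\alpha(f))}{\gamma(f)+f+\alpha(f)}.
$$
By Lemma IV.3, these functions converge in Lipschitz norm to $\psi_0$, $u_0=(1-\psi_0)f/(f+p)$ and $v_0=(1-\psi_0)p/(f+p)$. From $f>f_c$ and $\rho^2<\rho+1$, we have on $J$
$$
\psi_0<p,\qquad u_0>\rho^{-1}(1-\rho^{-2})>p,\qquad v_0<\rho^{-2},\qquad u_0'>0. \tag{12}
$$
For small $\epsilon$, the function $\psi$ maps $J$ into itself, and its difference quotients lie in a compact subset of $(-1,0)$. Put $f_0=\delta(e_0)$, which tends to $p$, and $f_{n+1}=\psi(f_n)$.

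**Lemma IV.4.** *Let $\epsilon>0$ be small and $w=??0^{d-2}$. The $f_n$ are distinct, converge, and satisfy $f_n\le f_0$. In the optimal process, the action after $w^n$ is $f_n$. After $w^{n+1}?$, the ratio $\delta(z)/z_0$ equals $\alpha(\psi(f_n))/u(f_n)$.*

*Proof.* By (12), $f_n<f_0$ for $n\ge1$. An orbit of an injective contraction converges, and it repeats a value only if it starts at the fixed point. This gives the first assertion.

After $??$, the belief is $z''(f_0,\alpha(f_0))$. Suppose that after $w^n??$ it is $z''(f_n,\alpha(f_n))$. Since constraint $d-1$ is tight, $d-2$ output $0$s lead to
$$
(f_{n+1},u,v,0,\ldots,0),\qquad u=u(f_n),\quad v=v(f_n).
$$
By (9) and (12), $\delta(1-v,0,v,0,\ldots,0)$ tends to $p$, and so exceeds $f_{n+1}$. By (4), the action is $f_{n+1}$.

An erasure now leads to $(u,v,0,\ldots,0,f_{n+1})$. By (4) and (12), the action there is $\min\{u,\alpha(f_{n+1})\}=\alpha(f_{n+1})$. A second erasure leads to $z''(f_{n+1},\alpha(f_{n+1}))$, completing the induction. All estimates are uniform on $J$, and all these outputs have positive probability. ∎

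*Proof of Theorem III.3.* By Lemma IV.4, $\delta$ takes infinitely many values on $\mathscr Z^*$. The function $\alpha(\psi(f))/u(f)$ converges in Lipschitz norm to $p/u_0(f)$, whose derivative is negative on $J$. It is therefore injective for small $\epsilon$, and $\delta(z)/z_0$ also takes infinitely many values. Apply parts (b) and (c) of Lemma IV.1. ∎

## V. Optimal Feedback Coding Scheme

Let $d=3$, so that $\rho=1.3802\ldots$, $p=0.2755\ldots$ and $\psi_0(p)=0.2550\ldots$ We write rung $n$ of a ladder as $(f_n,a_n,b_n,c_n)$. A ladder is *regular* if, for all $n$,
$$
0.25<f_n,a_n,b_n<0.28,\qquad 0.18<c_n<0.2 .
$$

Given a regular ladder, both terminals keep the possible messages in a queue $\mathcal M$ and track a node $(n,i)$, initially $(0,0)$. At this node, the first $\lfloor\delta_{n,i}|\mathcal M|\rfloor$ messages are labelled $1$ and the rest $0$. The encoder sends the label of its message, and both terminals update as follows.

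- **Output $?$.** The messages labelled $1$ move to the back. The next node is $(n,\,i+1\bmod4)$.
- **Output $0$.** The messages labelled $1$ are deleted. The next node is $(n+1,0)$ if $i=2$, and $(0,0)$ otherwise.
- **Output $1$.** The messages labelled $0$ are deleted. The encoder sends $0$s at three waiting nodes, and the next node is $(0,0)$.

**Lemma V.1.** *Let $0<\epsilon<1$. For a regular ladder, the scheme obeys the input constraint. There is also an input process whose action at node $(n,i)$ is exactly $\delta_{n,i}$, and its rate is $R(\vec\delta)$.*

*Proof.* Consider four consecutive channel uses with no output $1$ among the first three, and let $t_1,\ldots,t_4$ be their actions. Both feasibility claims follow if the four unnormalized actions, starting from mass one, sum to at most one. This sum is nondecreasing in each $t_j\in[0,0.28]$, so rounding down does no harm. If a waiting node occurs, or fewer than four uses have taken place, the sum is at most $0.84$. Otherwise, the first outputs give the following cases.

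- For $0$, the sum is at most $t_1+0.84(1-t_1)<1$.
- For $?0$, it is at most $t_1+t_2+0.56(1-t_2)<0.97$.
- For $???$, it equals one by (6).
- For $??0$ starting at $(n,0)$, it is $f_n+a_n+b_n+(1-b_n)f_{n+1}=1$.
- For $??0$ starting elsewhere, $t_1+t_2+t_3<0.75$, so the sum is below $0.75+0.82\cdot0.28<1$.

Under the input process, the nodes form a positive recurrent Markov chain. Its balance equations give $\pi(n,i)=\epsilon^i\pi(n,0)$ and
$$
(1-\epsilon^4)\pi(n+1,0)=\epsilon^2\bar\epsilon(1-b_n)\pi(n,0).
$$
Thus $\pi(n,i)$ is proportional to $\theta^nM_n\epsilon^i$. The waiting nodes have total probability $3\bar\epsilon\sum_{n,i}\pi(n,i)\delta_{n,i}$. Averaging the reward $\bar\epsilon h(\delta_{n,i})$ gives (7). ∎

To show that the optimal process has this form, call two beliefs *equivalent* if they have the same value $V$ and the same optimal action after every output word.

**Lemma V.2.** *Let $z,\tilde z$ be beliefs with $\tilde z_{<j}\le z_{<j}$ for $j\in[d]$. Suppose that, for each $j\in[d]$ and each path in $\{0,?\}^{j-1}$, the first $j$ unnormalized optimal actions from $z$ sum to at most $\tilde z_{<j}$. Then $z$ and $\tilde z$ are equivalent.*

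*Proof.* Unroll (3) for $d$ steps along all paths, stopping a path at an output $1$. The rewards and terminal beliefs depend only on the actions and outputs. The initial belief enters only through the constraints (8), imposed along each path. The feasible set for $\tilde z$ is thus a subset of that for $z$, and it contains the unique maximizer for $z$. The two problems have the same value and maximizer, and hence the same terminal beliefs. ∎

Take $f_n$ from Lemma IV.4, and set $a_n=\alpha(f_n)$, $c_n=\gamma(f_n)$ and $b_n=1-f_n-a_n-c_n$. By the definition of $\psi$, this is a ladder, which we denote by $\vec\delta^*$.

**Lemma V.3.** *For small $\epsilon>0$, the ladder $\vec\delta^*$ is regular, and its input process has output law $P^*$.*

*Proof.* We have $f_n\in J\subset(0.254,0.276)$. By Lemma IV.3, up to errors $O(\epsilon)$,
$$
a_n=p,\qquad b_n=\frac{1-f_n-p}{\sigma_2}\in(0.259,0.274),\qquad c_n=\frac{b_n}\rho\in(0.187,0.199).
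$$
This proves regularity. By (9), we may also assume that $\delta(z)\le0.28$ for every belief $z$.

Put $z^n=(f_n,1-f_n,0,0)$. Dropping the subscript $n$, the optimal process from $z^n$ moves as follows.

| Node | Belief | Action | Belief after $0$ | Belief after $?$ |
|---|---|---|---|---|
| $(n,0)$ | $(f,1-f,0,0)$ | $f$ | $e_0$ | $(1-f,0,0,f)$ |
| $(n,1)$ | $(1-f,0,0,f)$ | $a$ | $(b+c,0,f,0)/(1-a)$ | $(b+c,0,f,a)$ |
| $(n,2)$ | $(b+c,0,f,a)$ | $b$ | $(c,f,a,0)/(1-b)$ | $(c,f,a,b)$ |
| $(n,3)$ | $(c,f,a,b)$ | $c$ | $(f,a,b,0)/(1-c)$ | $(f,a,b,c)$ |

The first action is $\min\{f_n,f_0\}=f_n$, by (4). The second is $a$ by definition, and the third is $b$ by the tight constraint in Lemma IV.3. For the fourth, the limit (9) at $(c+f,0,a,b)$ is at least $\min\{p,\,0.43/2,\,0.72/3\}=0.215$. Since $c<0.2$, (4) gives the action $c$.

It remains to identify the beliefs that leave the table. We apply Lemma V.2 four times.

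1. The belief $z^0$ is equivalent to $e_0$, because the first action from $e_0$ is $f_0$.
2. Any belief with $z_3=0$, $z_0\ge0.28$ and $z_0+z_1\ge0.56$ is equivalent to $e_0$. By regularity, this covers the beliefs after a $0$ at $(n,1)$ and $(n,3)$.
3. The belief $(c,f,a,0)/(1-b)$ is equivalent to $z^{n+1}$. Its first entry is $f_{n+1}$, and its second exceeds $0.28$.
4. The belief $(f,a,b,c)$ is equivalent to $z^n$. Along erasures, the first three actions from $z^n$ are $f,a,b$. After a $0$ in the first two steps, each unnormalized action is at most $0.28\cdot0.75$, which is less than both $a$ and $b$.

An output $1$ leads to $e_0$ after three further steps. These are exactly the transitions of the scheme. ∎

*Proof of Theorem III.2.* Lemmas V.1 and V.3 give $R(\vec\delta^*)=C$. By (2), $R(\vec\delta)\le C$ for every regular ladder. We now extend this inequality to all ladders.

Put $F_n=M_nf_n$ and $\xi_n=(M_n,F_n)$. By (6),
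$$
M_n\cdot(f_n,a_n,b_n,c_n)=(F_n,\ M_{n+1}-F_n-F_{n+1},\ M_n-M_{n+1},\ F_{n+1}). \tag{13}
$$
The numerator of (7) minus $C$ times its denominator is
$$
\mathcal L=\sum_{n\ge0}\theta^nG(\xi_n,\xi_{n+1}),\qquad
G=\sum_{i=0}^3\epsilon^iM_n\big[\bar\epsilon h(\delta_{n,i})-C(1+3\bar\epsilon\delta_{n,i})\big]. \tag{14}
$$
By (13), $G$ is concave and homogeneous of degree one. Its gradient is bounded along a regular ladder.

A small change in $F_0$, or in one $\xi_n$ with $n\ge1$, keeps $\vec\delta^*$ a regular ladder. So all these partial derivatives of $\mathcal L$ vanish at $\vec\delta^*$. For any other ladder, bound each term of (14) by its tangent at $\vec\delta^*$. The linear terms form an absolutely convergent series, which sums to zero when regrouped by variable. Hence $\mathcal L\le0$, that is, $R(\vec\delta)\le C$.

Finally, run the scheme with $\vec\delta^*$. Let $W(q)\le0$ be the value of the belief listed for node $q$ in the table, using $e_3,e_2,e_1$ for the waiting nodes. Given the outputs, the message is uniform on $\mathcal M$. The fraction $\hat\delta$ labelled $1$ is within $1/|\mathcal M|$ of the optimal action, and $\log|\mathcal M|$ decreases by $\bar\epsilon h(\hat\delta)$ on average.

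Fix $0<C'<C$. By (3), there is an $N$ such that the nonnegative quantity $\log|\mathcal M|-W(q)$ decreases by at least $C'$ on average whenever $|\mathcal M|\ge N$. By optional stopping, an initial queue $\mathcal M_0$ falls below size $N$ in expected time at most $(\log|\mathcal M_0|)/C'$. The encoder then sends the position of its message in the queue. Each bit is preceded by three $0$s, and this block is repeated until the bit is received. This takes bounded expected time and causes no errors. Letting $|\mathcal M_0|\to\infty$ completes the proof. ∎

## VI. Suboptimality of All Finite-State Inputs

Throughout this section, $d=3$, $\epsilon>0$ is small, and all quantities refer to $\vec\delta^*$. The rungs converge, since they are continuous functions of $f_n$. Write $(f_\infty,a_\infty,b_\infty,c_\infty)$ for the limit, and put $\Lambda=1-b_\infty$.

We use the classical fact that hidden Markov laws have finite rank [12], in the form that probabilities of repeated words obey a linear recurrence. We first describe how $\xi_n$ depends on $n$.

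**Lemma VI.1.** *There are a number $\mu\in(-1,0)$ and a $\mathbb C^2$-valued function $\Xi$, holomorphic near $0$, such that $\xi_n=\Lambda^n\Xi(\mu^n)$ for all large $n$. The vector $\Xi(0)$ is a positive multiple of $(1,f_\infty)$.*

*Proof.* Put $g(x)=\log\frac{1-x}x-3C$, $k(x)=-\log(1-x)-C/\bar\epsilon$ and $\vartheta=\theta/\epsilon^2$. The equation $\partial\mathcal L/\partial F_{n+1}=0$, its sum with $\partial\mathcal L/\partial M_{n+1}=0$, and (6) give, respectively,
$$
\begin{aligned}
g(a_n)&=\epsilon^2g(c_n)+\epsilon\vartheta\big[g(f_{n+1})-\epsilon g(a_{n+1})\big],\\
g(b_n)&=\epsilon g(c_n)+\vartheta\Big[g(f_{n+1})-\epsilon g(a_{n+1})+\epsilon^2g(b_{n+1})+\sum_{i=0}^3\epsilon^ik(\delta_{n+1,i})\Big],\\
c_n&=f_{n+1}(1-b_n).
\end{aligned} \tag{15}
$$
With $c_n=1-f_n-a_n-b_n$, regard (15) as a holomorphic equation for the sequence $(f_n,a_n,b_n)_{n\ge0}$ in $\ell^\infty(\mathbb C^3)$, with $f_0$ prescribed.

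At $\epsilon=0$, the system reduces to
$$
a_n=p,\qquad b_n=\frac{\rho f_{n+1}}{1+\rho f_{n+1}},\qquad f_{n+1}=\psi_0(f_n).
$$
Its linearization at the constant solution is invertible on $\ell^\infty$. Indeed, eliminating $a_n$ and $b_n$ leaves a first-order recursion with prescribed initial value, whose multiplier $\psi_0'$ has modulus less than one.

As $\epsilon\to0$, the constant solution $(f_\infty,a_\infty,b_\infty)$ tends to the noiseless one, and the linearization converges in operator norm. It is therefore invertible for small $\epsilon$. Fix such an $\epsilon$. By the holomorphic implicit function theorem in Banach spaces, each initial value near $f_\infty$ determines a unique solution uniformly close to the constant one, and this solution depends holomorphically on the initial value.

The tails of $\vec\delta^*$ are eventually among these solutions. Hence $f_{n+1}=\tilde\psi(f_n)$ and $b_n=\tilde b(f_n)$ for large $n$, where $\tilde\psi$ and $\tilde b$ are holomorphic near $f_\infty$. The bounds on the difference quotients of $\psi$ give
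$$
\mu:=\tilde\psi'(f_\infty)=\lim_{n\to\infty}\frac{f_{n+1}-f_\infty}{f_n-f_\infty}\in(-1,0).
$$

Koenigs' theorem [13, Theorem 8.2] states that, near a fixed point whose multiplier satisfies $0<|\mu|<1$, a holomorphic map is holomorphically conjugate to $\zeta\mapsto\mu\zeta$. So $f_n$ and $b_n$ are holomorphic functions of $\mu^n$ for large $n$. The same is true of
$$
\frac{M_n}{\Lambda^n}=\Big(\prod_{j\ge0}\frac{1-b_j}\Lambda\Big)\prod_{j\ge0}\frac\Lambda{1-b_{n+j}},
$$
since the factors tend to one geometrically. Its limit is positive. Finally, $F_n=M_nf_n$. ∎

**Lemma VI.2.** *The function $\Xi$ is not a polynomial.*

*Proof.* By (13), the seven numbers
$$
M_n\cdot(f_n,\ 1-f_n,\ a_n,\ 1-a_n,\ b_n,\ c_n,\ 1-c_n)
$$
are values $L_{l,n}=L_l(\xi_n,\xi_{n+1})$ of fixed linear forms $L_1,\ldots,L_7$. Give them the positive weights $(\omega_l)=(1,1,\epsilon,\epsilon,\epsilon^2,\epsilon^3,\epsilon^3)$. Then
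$$
\sum_i\epsilon^iM_nh(\delta_{n,i})=\frac{\epsilon^2}{\theta}M_n\log M_n-\epsilon^2M_{n+1}\log M_{n+1}-\sum_l\omega_lL_{l,n}\log L_{l,n}.
$$
In (14), the first two terms telescope to zero, since $M_0=1$. Thus, for a fixed linear form $D$,
$$
\mathcal L=\sum_{n\ge0}\theta^n\Big[D(\xi_n,\xi_{n+1})-\bar\epsilon\sum_l\omega_lL_{l,n}\log L_{l,n}\Big].
$$
Differentiate with respect to $\xi_{n+1}$ in the direction $\xi=(1,f_\infty)$. Since the derivative vanishes, the quantity
$$
\sum_l\omega_l\big[L_l(0,\xi)\log L_{l,n}+\theta L_l(\xi,0)\log L_{l,n+1}\big] \tag{16}
$$
does not depend on $n$.

Suppose that $\Xi$ is a polynomial. Then $L_{l,n}=\Lambda^nP_l(\mu^n)$ for large $n$, where each $P_l$ is a polynomial with $P_l(0)>0$. Near zero, define
$$
\Theta(\zeta)=\sum_l\omega_l\big[L_l(0,\xi)\log P_l(\zeta)+\theta L_l(\xi,0)\log P_l(\mu\zeta)\big].
$$
By (16), $\Theta(\mu^n)$ is an affine function of $n$ for large $n$. It is bounded, so it is constant. By the identity theorem, the rational function $\Theta'$ vanishes identically.

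Let $\nu_l(\zeta)\ge0$ be the multiplicity of $\zeta$ as a root of $P_l$. Taking residues of $\Theta'$ gives
$$
\sum_l\omega_l\big[L_l(0,\xi)\,\nu_l(\zeta)+\theta L_l(\xi,0)\,\nu_l(\mu\zeta)\big]=0\qquad(\zeta\in\mathbb C). \tag{17}
$$
Fix $\zeta_0\ne0$. Put $\zeta=\mu^j\zeta_0$ in (17), multiply by $\Lambda(\theta\Lambda)^j$, and sum over $j\in\mathbb Z$. Only finitely many terms are nonzero. Shifting the index in the second term and using linearity, we obtain
$$
\sum_l\omega_l\,L_l(\xi,\Lambda\xi)\sum_{j\in\mathbb Z}(\theta\Lambda)^j\nu_l(\mu^j\zeta_0)=0 .
$$
Every coefficient here is positive, because $L_l(\xi,\Lambda\xi)=\lim_nL_{l,n}/M_n\ge0.18$. Hence $\nu_l(\zeta_0)=0$ for all $l$.

So no $P_l$ has a root, and each $P_l$ is constant. But then $f_n/(1-f_n)=L_{1,n}/L_{2,n}$ is eventually constant, contrary to Lemma IV.4. ∎

*Proof of Theorem III.1.* Suppose that a finite-state input has rate $C$, and take $v$ and $B_y$ from Lemma IV.1(a). By Lemma V.3,
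$$
P^*\big((??0)^n\big)=(\epsilon^2\bar\epsilon)^nM_n,\qquad P^*\big((??0)^n1\big)=\bar\epsilon(\epsilon^2\bar\epsilon)^nF_n .
$$
With $B=B_?B_?B_0/(\epsilon^2\bar\epsilon)$, this reads $\xi_n=(vB^n\mathbf 1,\ vB^nB_1\mathbf 1/\bar\epsilon)$.

Let $\chi$ be the characteristic polynomial of $B$, and write $\Xi(\zeta)=\sum_j\Xi_j\zeta^j$. The Cayley–Hamilton theorem and Lemma VI.1 show that
$$
\sum_{j\ge0}\chi(\Lambda\mu^j)\,\Xi_j\,\zeta^j
$$
vanishes at $\zeta=\mu^n$ for all large $n$, and hence identically. The numbers $\Lambda\mu^j$ are distinct, so only finitely many are roots of $\chi$. Thus $\Xi$ is a polynomial, contradicting Lemma VI.2. ∎

*Remark.* The proof never uses the nonnegativity of the $B_y$. For $d=3$ and small $\epsilon>0$, the law $P^*$ therefore has no finite-dimensional linear representation, even with complex entries.

## VII. Conclusion

Finite memory does not suffice for input-constrained DMCs with feedback. For the $(3,\infty)$-RLL constrained BEC at small positive erasure probabilities, we found the capacity and an optimal scheme, and proved that no finite-state input attains this capacity. For every $d\ge3$, at small positive erasure probabilities, finite $Q$-graphs give neither an optimal input nor a tight upper bound.

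Our thresholds on $\epsilon$ are not explicit, and for $d\ge4$ we have not excluded inputs with hidden states. Lemma VI.2 relies on the optimality equations containing finitely many logarithms, which we established only for $d=3$. It would also be of interest to carry out the same analysis for $(d,k)$-RLL constraints with finite $k$, and for the binary symmetric channel.

## Appendix A: Proof of Lemma II.1

We use the standard vanishing-discount method [14]. For $\beta\in(0,1)$ and a belief $z$, let
$$
V_\beta(z)=\sup\sum_{t\ge1}\beta^{t-1}I(X_t;Y_t|Y^{t-1})=\sup\ (1-\beta)\sum_{n\ge1}\beta^{n-1}H(Y^n)-\frac{h(\epsilon)}{1-\beta}.
$$
The supremum is over input processes whose initial state is distributed according to $z$ and is known only to the encoder. Conditioning on the first output gives the discounted Bellman equation for $V_\beta$.

Mixing two input processes mixes their initial laws and their output laws. Since entropy is concave, so is $V_\beta$.

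Next, fix the law of the process given $S_0$. Then
$$
H(Y^n)-H(z)=H(Y^n|S_0)-H(S_0|Y^n)
$$
is a linear function of $z$ minus a concave one. The weights $(1-\beta)\beta^{n-1}$ sum to one, so $V_\beta-H$ is a supremum of convex functions and is convex.

An encoder in state $d$ can imitate any other encoder, and any encoder reaches state $d$ by sending $d$ $0$s. Therefore
$$
\beta^dV_\beta(e_0)\le V_\beta(z)\le V_\beta(e_0)\le\frac{\log2}{1-\beta},
$$
which gives $-d\le V_\beta(z)-V_\beta(e_0)\le0$.

If $z$ and $\tilde z$ have total variation distance $\tau$, write $z=(1-\tau)w+\tau u$ and $\tilde z=(1-\tau)w+\tau\tilde u$ with beliefs $w,u,\tilde u$. Use the concavity of $V_\beta$ at $z$ and the convexity of $V_\beta-H$ at $\tilde z$. This gives
$$
V_\beta(\tilde z)-V_\beta(z)\le d\tau+h(\tau).
$$

By the Arzelà–Ascoli theorem, $V_\beta-V_\beta(e_0)$ converges uniformly to a function $V$ along some sequence $\beta\to1$. We may also assume that $(1-\beta)V_\beta(e_0)$ converges to a constant $C'$. Extend $V$ homogeneously. Homogeneous extension preserves convexity and concavity, so $V$ is concave and $V+\sum_jz_j\log z_j-|z|\log|z|$ is convex. Adding the convex function $|z|\log|z|$ completes the proof of properties 1 and 2.

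The limit of the discounted equation is (3) with $C'$ in place of $C$. Telescoping this equation shows that the supremum of the sum in (2) is $nC'+O(1)$. Hence $C'=C$. ∎
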